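# K Models in the Spectrum of One: Exact Error Exponents of Over-the-Air Clustered Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Over-the-air clustered federated learning (FL) trains $K$ models of dimension $d$ over one multiple-access channel. We study the accuracy that is possible when the whole training process uses $S$ real receive dimensions. There are $N\to\infty$ users, each with $N^{b}$ samples and average power $N^{a}$, where $a,b\ge0$ and $K,d,S$ are fixed. We assume a smooth parametric data model, clusters of known and comparable sizes, reliable local cluster selection, nearly unbiased local estimates, known channels, and at least as many transmit as receive antennas. We determine all per-cluster error exponents attainable with high probability when $S=d$, that is, when $K$ models share the spectrum of one. The characterization is also exact if $S\le d/2$, $S\ge Kd$, $a\ge1$, or $b=0$. The remaining cases have inner and outer bounds. The converse covers arbitrary nonlinear protocols with full feedback and data reuse, while the matching scheme needs no feedback. For $S=d$ and $K\ge2$, all clusters attain the centralized error exponent if and only if $a\ge2K-3+Kb$.**

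***Index Terms*—Over-the-air computation, clustered federated learning, hybrid digital-analog coding, feedback, converse bounds.**

## I. Introduction

Over-the-air FL lets the wireless channel add the users' updates, so that the bandwidth needed for training does not grow with the number of users [3]. Clustered FL handles heterogeneous data by learning one model for each group of similar users [2]. Sami and Güler [1] combined the two, with the aim of letting all clusters coexist in one spectrum. Their system, AirCluster, sketches the gradients and steers each cluster into its own receive subspace. Its antenna requirement is therefore proportional to the number of clusters, and digital designs are left as a future direction.

That requirement belongs to a particular linear transceiver. A general protocol could stack several models at different signal levels, exploit the agreement between users of a cluster, or adapt each transmission to everything received so far. We ask what such protocols can achieve.

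Suppose that $K$ models share the $d$ real dimensions that one uncompressed model would occupy. Each of $N$ users has $N^b$ samples and power $N^a$. Cluster $k$ asks for squared error $N^{-\bar\beta_k}$, where $\bar\beta_1\ge\dots\ge\bar\beta_K$. A single user attains exponent $b$, so $\bar\varphi_k=(\bar\beta_k-b)^+$ is the part that must come from collaboration. Under the assumptions of Section III, with $K,d$ fixed and $N\to\infty$, we prove that these requests can be met exactly when

$$\bar\varphi_1\le1,\qquad \bar\varphi_1+\bar\varphi_2+2\sum_{k\ge3}\bar\varphi_k\le1+a,\qquad \sum_k\bar\beta_k+\sum_{k\ge2}\bar\varphi_k\le2+a. \tag{1}$$

The first condition is the statistical limit. The second is an energy limit, under which every model after the first two pays twice for its collaboration gain. The third is the cooperative capacity, reduced by sampling noise that the receiver is forced to resolve.

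The paper makes the following contributions.

1) We prove an outer bound for every $S$ and every interactive protocol. Outside this bound, the worst-case success probability tends to zero.
2) We give a three-layer scheme without feedback, AirStack, that meets the bound if $S=d$, $S\le d/2$, $S\ge Kd$, $a\ge1$, or $b=0$. Interaction therefore improves no exponent in these cases.
3) For $S=d$ and $K\ge2$, we show that the centralized exponent requires power $N^{2K-3}D^K$, where $D=N^b$. This exceeds the cut-set prediction by a factor $N^{K-1}$.
4) We show that, for unequal targets, sharing the spectrum can strictly outperform every assignment of dedicated dimensions to clusters.

## II. Related Work

*Clustered aggregation:* AirCluster [1] builds on the cluster selection rule of [2]. Reference [4] separates clusters by receive combining, without transmitter channel knowledge. References [5] and [6] study degrees of freedom for computing sums at several receivers. Those works fix the number of users and require the sums themselves. Our target is a statistical parameter, and the protocol is free to choose what it computes.

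*Estimation over multiple-access channels:* Uncoded transmission is optimal for a Gaussian sensor network with matched bandwidth [7]. The closest earlier works are [8] and [9]. Gastpar and Vetterli [8] bound the distortion by letting the sensors cooperate. In the setting of (1), that cut-set argument gives $\bar\beta_1\le1+b$ and $\sum_k\bar\beta_k\le2+a$. Lee, Barnes, and Özgür [9] show that analog transmission is optimal up to a logarithm with one channel use per parameter. With fewer channel uses, the error of their scheme does not vanish, while their lower bound has order $1/(N\log N)$ at fixed power and dimension.

*Techniques:* Our scheme combines decoding of integer sums [10], [11], hybrid digital-analog superposition [12], and cooperation on a common part of the sources [13]. The common part is created by rounding on a shared random grid, as in [14]. The converse follows the Fourier approach of Halász to concentration functions [15]; see also [16]. It also uses the semialgebraic argument behind Yomdin's quantitative Sard theorem [17], barycentric spanners [19], and a counting step in the style of maximal leakage [20]. The new steps are a growth bound driven by the phase of the likelihood (Lemma 6) and a simulation of feedback protocols by polynomial measurements (Lemma 8).

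*Organization:* Section III defines the problem, Section IV describes AirStack, and Section V states the results. Section VI concludes. The proofs are in the appendices.

*Notation:* We write $[n]=\{1,\dots,n\}$, $x^+=\max(x,0)$, and $L=\log N$. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$, extended by zeros. Positive constants $c,C$ do not depend on $N$ or on the protocol. "With high probability" means with probability $1-o(1)$.

## III. Problem Formulation

*Data:* The $N$ users form $K$ clusters. The sizes $N_k\ge p_0N$ are known, where $p_0>0$ is fixed. The memberships are arbitrary and unknown. A user $i$ in cluster $k$ holds a dataset $X_i$ of $D=N^{b+o(1)}$ samples from $\mathcal P_{\mathbf w_k^*}$. All samples are independent.

As in [1] and [2], initial models $\mathbf w_k(0)$ are available. We assume that $\mathbf w_k^*\in\mathbf w_k(0)+[-1,1]^d$, and we stack the differences $\mathbf w_k^*-\mathbf w_k(0)$ into $\theta\in[-1,1]^n$, where $n=Kd$.

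*Assumption 1 (Smooth Model): On each of the $K$ cubes, $\mathcal P_{\mathbf w}$ has a positive density that is infinitely differentiable in $\mathbf w$, and its score has mean zero. For each derivative of the log-density of order at least one, the supremum of its absolute value over the cube has moments of all orders, bounded uniformly over the true parameter in that cube.*

*Assumption 2 (Local Estimates): There is $1\le B=N^{o(1)}$ such that the following holds uniformly in $\theta$. From $X_i$ alone, user $i$ can compute a label and a model estimate. If the user is in cluster $k$, then with probability $1-o(1/N)$ these equal $k$ and $\mathbf w_k^*+N^{-b/2}\zeta_i$. Here $\zeta_i$ is a function of $(X_i,\mathbf w_k^*)$ with $\|\zeta_i\|_\infty\le B$ and $\|\mathbb E\zeta_i\|_\infty\le BN^{-1/2}$.*

Both assumptions hold for linear regression with standard Gaussian features and noise, provided that $D\ge L^2$ and the initial models are more than $2\sqrt d$ apart. The log-density is quadratic in $\mathbf w$, which gives Assumption 1. The least-squares error is symmetric, and it is $O(\sqrt{L/D})$ with probability $1-O(N^{-2})$. Its truncation therefore has mean zero, and the nearest initial model gives the correct label.

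*Channel:* Each user has $N_T$ antennas, and the access point (AP) has $N_R\le N_T$ antennas. Training occupies $T$ slots in total, with

$$\mathbf y(t)=\sum_{i\in[N]}\mathbf H_i\mathbf x_i(t)+\mathbf n(t),\qquad t\in[T]. \tag{2}$$

The matrices $\mathbf H_i$ have independent $\mathcal{CN}(0,1)$ entries and are known to everyone. The real and imaginary noise components are independent standard Gaussians. The number of real receive dimensions is $S=2TN_R$.

*Protocols:* The input $\mathbf x_i(t)$ may be any measurable function of $X_i$, the channels, shared and private randomness, and all earlier outputs. For every $\theta$ and every membership, it must satisfy

$$\frac1T\sum_t\mathbb E\|\mathbf x_i(t)\|^2\le P=N^{a+o(1)}, \tag{3}$$

where the expectation is over all randomness, including fading. There is no other uplink. The AP computes estimates $\hat{\mathbf w}_k$ from the outputs, the channels, and the shared randomness. The numbers $a,b\ge0$ and $K,d,T,N_T,N_R$ are fixed.

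A nonnegative vector $(\bar\beta_1,\dots,\bar\beta_K)$ is *achievable* if, for every $\varepsilon>0$, there are protocols for which

$$\|\hat{\mathbf w}_k-\mathbf w_k^*\|^2\le N^{-\bar\beta_k+\varepsilon}\quad\text{for all }k \tag{4}$$

holds with high probability, uniformly over $\theta$ and the memberships. For a smooth, strongly convex population loss minimized at $\mathbf w_k^*$, these are also the exponents of the excess loss.

*Main Problem:*

- Which exponent vectors are achievable with $S$ shared receive dimensions?

We give each coordinate of $\theta$ the exponent of its cluster, and order the coordinates so that $\beta_1\ge\dots\ge\beta_n$. Define

$$\varphi_j=(\beta_j-b)^+,\qquad \kappa_j=\beta_j-\varphi_j=\min(\beta_j,b),$$

and set $\varphi_j=0$ for $j>n$.

## IV. AirStack: Layered Over-the-Air Clustered Learning

Fix a target with $\varphi_1\le1$ and a slack $\varepsilon'\in(0,1/3)$, and let $e=1+a-3\varepsilon'$. Each coordinate with $\varphi_j>0$ is declared *analog* or *digital*, by a rule given in Appendix A. There are at most $S$ analog coordinates, and each has its own real dimension. Let $\alpha_t=\varphi_j$ if dimension $t$ carries analog coordinate $j$, and let $\alpha_t=0$ otherwise.

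*Local Quantization:* Let $\Delta_j=BLN^{-\kappa_j/2}$, and draw shared offsets $o_j$ uniformly from $[0,1)$. A user with label $k$ handles only the coordinates of cluster $k$. It writes its estimate of $\theta_j$ as

$$\Delta_j(I_{ij}+o_j)+N^{-\kappa_j/2}r_{ij},\qquad I_{ij}\in\mathbb Z,\quad 0\le r_{ij}<BL. \tag{5}$$

The user stays silent if $|I_{ij}|>4N^{\kappa_j/2}$ for some $j$.

If $\varphi_j>0$, let $R_j=p_0N^{\varphi_j}$. The user rounds $r_{ij}$ at random, without bias, to an adjacent integer. It keeps this integer with probability $R_j/N_k$ and replaces it by zero otherwise. Call the result $g_{ij}$. If $\varphi_j=0$, set $g_{ij}=0$.

*Precoder Design:* The shared randomness supplies the following vectors in $\mathbb R^S$, all independent.

1) *Cooperative layer:* For each $j$ and each integer $|I|\le4N^{\kappa_j/2}$, the codeword $\mathbf c_j(I)$ is uniform on $N^{(e+1)/2+\varepsilon'}[-1,1]^S$.
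2) *Digital layer:* For digital $j$, the signature $\mathbf v_j$ is uniform on $N^{(e-\varphi_j)/2+\varepsilon'}[-1,1]^S$.
3) *Analog layer:* For analog $j$, the signature $\mathbf v_j$ is $N^{-\varphi_j/2}$ times the unit vector of its dimension.

The user forms $\sum_j\big(\mathbf c_j(I_{ij})/N_k+g_{ij}\mathbf v_j\big)$ and reads it as $T$ vectors in $\mathbb C^{N_R}$. It sends them through the pseudo-inverse of $\mathbf H_i$ if $\sigma_{N_R}(\mathbf H_i)\ge1/N$, and stays silent otherwise.

*Decoder Design:* With high probability, all users of a cluster compute the same indices $I_j$. The AP then receives

$$Y=\sum_j\mathbf c_j(I_j)+\sum_{j:\varphi_j>0}u_j\mathbf v_j+Z,\qquad u_j=\sum_ig_{ij}, \tag{6}$$

where $Z$ is standard Gaussian in $\mathbb R^S$. The AP searches over all indices $I_j$ and, for digital $j$, over the integers $0\le u_j\le2BLN^{\varphi_j}$. It selects a candidate whose removal from $Y$ leaves a remainder in the box

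$$\mathcal Q=\prod_{t\in[S]}\big[-3BLN^{\alpha_t/2},\,3BLN^{\alpha_t/2}\big].$$

For analog $j$, the estimate $\hat u_j$ is $N^{\varphi_j/2}$ times the corresponding entry of the remainder. The output is

$$\hat\theta_j=\Delta_j(\hat I_j+o_j)+N^{-\kappa_j/2}\hat u_j/R_j, \tag{7}$$

with the last term omitted if $\varphi_j=0$.

## V. Performance Analysis

The results are stated in terms of three conditions:

$$\varphi_1\le1, \tag{8}$$

$$\sum_j\varphi_j+\sum_{j>2S}\varphi_j\le S(1+a), \tag{9}$$

$$\sum_j\beta_j+\sum_{j>S}\varphi_j\le S(2+a). \tag{10}$$

*Theorem 1 (Achievability): Under Assumption 2, a target satisfying (8)–(10) is achievable without feedback if at least one of the following holds:*

$$\varphi_1+\varphi_{S+1}\le1+a, \tag{11}$$

$$\sum_j\beta_j+\sum_{j\le S}\varphi_j+\sum_{j>2S}\varphi_j\le S(2+a). \tag{12}$$

*Proof:* See Appendix A. □

*Theorem 2 (Strong Converse): Under Assumption 1, suppose that one of (8)–(10) fails. Then there is $\varepsilon>0$ such that, for $\theta$ uniform on $[-1,1]^n$, the probability of (4) tends to zero for every sequence of protocols. This holds even if all memberships are public.*

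*Proof:* See Appendix B. □

*Theorem 3 (Exact Region): Under Assumptions 1 and 2, conditions (8)–(10) are necessary and sufficient in each of the following cases: $S=d$; $S\le d/2$; $S\ge Kd$; $a\ge1$; $b=0$. For $S=d$, they reduce to (1).*

*Proof:* Necessity is Theorem 2. If $S=d$ or $S\le d/2$, the sums $\varphi_t+\varphi_{S+t}$ are equal for all $t\in[S]$, so (9) implies (11). If $S\ge Kd$ or $a\ge1$, then (8) implies (11). If $b=0$, then $\beta_j=\varphi_j$, and adding $\sum_{j\le S}\varphi_j\le S$ to (9) gives (12). □

*Corollary 1 (Equal Targets): Under Assumptions 1 and 2, let $\rho=Kd/S\ge2$. The largest exponent that all clusters can achieve together is*

$$\min\left\{1+b,\;\; b+\frac{1+a}{2\rho-2},\;\; \frac{2+a+(\rho-1)b}{2\rho-1},\;\; \frac{2+a}{\rho}\right\}. \tag{13}$$

*It equals the centralized exponent $1+b$ if and only if $a\ge2\rho-3+\rho b$.*

*Proof:* With equal exponents, (9) reads $(2\rho-2)\varphi\le1+a$, which implies (11). Condition (10) reads $\rho\beta+(\rho-1)(\beta-b)^+\le2+a$. Solving these and (8) for $\beta$ gives both claims. □

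*Remark 1 (Origin of the Costs):* A sum of $N^{\varphi}$ integers occupies $2\varphi$ units on the power-exponent scale but improves the error exponent by only $\varphi$. The other half is sampling noise. Only $S$ coordinates can avoid this overhead by being analog, which explains (10). Another $S$ coordinates can occupy the top digital levels, where coherent addition supplies half of their range at no energy cost. This explains the index $2S$ in (9).

*Remark 2 (Value of Local Data):* For two models in the spectrum of one at fixed power, (13) becomes $\min\{b+\frac12,\frac{2+b}{3},1\}$. Energy is the limit for $b\le1/4$. Sampling noise and bandwidth are the limit for $1/4\le b\le1$. The cut-set value $1$ is reached exactly when $b\ge1$.

*Remark 3 (Gain from Coexistence):* Let $K=2$, $S=d$, and $a=b=0$. By (1), the pair $(3/4,1/4)$ is achievable. Suppose instead that cluster $k$ transmits only on $S_k$ dedicated real dimensions. Appendix B applies to each cluster separately, since the other cluster can be simulated with shared randomness. By (9), exponent $3/4$ requires $S_1\ge3d/4$. Then $(2d-2S_2)\bar\beta_2\le S_2\le d/4$, so $\bar\beta_2\le1/6$.

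## VI. Conclusion and Future Directions

Under Assumptions 1 and 2, we found the exact error exponents of $K$ models trained in the spectrum of one, and of the other cases listed in Theorem 3. In these cases, one layered transmission is as good as any interactive protocol.

The bounds can differ when $d/2<S<Kd$, $S\ne d$, $a<1$, and $b>0$ hold together. We do not claim that (8)–(10) is tight there. The results are asymptotic in $N$ at fixed $d$, and the decoder uses exhaustive search. Growing model dimension, efficient decoding, clusters of very different sizes, and $N_T<N_R$ are not treated.

## Appendix A: Proof of Theorem 1

Achievability allows an arbitrarily small loss in every exponent. By lowering the positive exponents slightly, we may assume that (9), (10), and the chosen condition among (11) and (12) are strict. Choose $\varepsilon'$ so that they still hold with $1+a$ and $2+a$ replaced by $e$ and $e+1$.

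For $t\in[S]$, pair the indices $t$ and $S+t$. Call the pair *light* if $\varphi_t+\varphi_{S+t}\le e$, and *heavy* otherwise. One member is analog on dimension $t$, and the other is digital:

- Under (11), all pairs are light, and $t$ is analog.
- Under (12), the analog member is $S+t$ in a light pair and $t$ in a heavy pair.

Indices above $2S$ are digital. Indices with $\varphi_j=0$ send nothing in these two layers. Let $\mathcal D$ be the set of digital indices. By (10) in the first case and (12) in the second,

$$\sum_j\beta_j+\sum_{j\in\mathcal D}\varphi_j\le S(e+1). \tag{14}$$

*Lemma 1: For every real $x$,*

$$F(x):=\sum_{j\in\mathcal D}\min\{2\varphi_j,(x-e+\varphi_j)^+\}-\sum_{t\in[S]}(x-\alpha_t)^+\le0.$$

*Proof:* Let $\varphi^*=\varphi_{2S}$ in the first case and $\varphi^*=\varphi_S$ in the second. Digital members of light pairs have exponent at least $\varphi^*$. All other digital indices have exponent at most $\varphi^*$.

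Pair $t$, with digital member $j$, contributes at most $T_t(x)=(x-e+\varphi_j)^+-(x-\alpha_t)^+$. For a light pair, $T_t\le0$ everywhere. If $x\le e-\varphi^*$, the digital terms outside light pairs vanish, so $F(x)\le0$.

Let $x\ge e-\varphi^*$. Then $T_t(x)$ equals $\varphi_t+\varphi_{S+t}-e$ for a light pair, and is at most this value for a heavy pair. Hence $F(x)\le\sum_{j\le2S}\varphi_j-Se+2\sum_{j>2S}\varphi_j\le0$, by (9). □

*Power:* The distance from a row of $\mathbf H_i$ to the span of the other rows is the norm of a standard complex Gaussian vector of dimension at least one. It follows that $\mathbb P(\sigma_{N_R}(\mathbf H_i)\le x)\le Cx^2$. Truncated inversion therefore multiplies the expected energy by $O(L)$, and with high probability it silences no user. Before inversion, each layer has expected energy at most $N^{e-1+2\varepsilon'+o(1)}=N^{a-\varepsilon'+o(1)}$ per user. Thus (3) holds for large $N$.

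*Local Estimates:* With high probability, all labels and estimates have the form in Assumption 2, so we may analyze that form. Except with probability $O(1/L)$ over the offsets, every $\theta_j$ is farther than $BN^{-b/2}$ from its grid points. Fix such offsets. All users of a cluster then obtain the index $I_j$ of $\theta_j$ itself.

Let $r_j$ be the residual of $\theta_j$ in (5). If $\varphi_j>0$, then $\kappa_j=b$ and $r_{ij}=r_j+\zeta_{ij}$. Consequently,

$$\mathbb Eu_j\le R_jBL,\qquad |\mathbb Eu_j/R_j-r_j|\le BN^{-1/2},\qquad \operatorname{Var}u_j\le R_j(2BL)^2. \tag{15}$$

With high probability, $0\le u_j\le2BLN^{\varphi_j}$ for all $j$, and the true candidate leaves a remainder in $\mathcal Q$. A wrong candidate can then be selected only if its signal differs from the true one by an element of $2\mathcal Q$. We condition on the true candidate, which is independent of the codewords and signatures.

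*Wrong Indices:* There are at most $N^{\sum_j\kappa_j/2+\sum_{\mathcal D}\varphi_j+o(1)}$ candidates. If a candidate has a wrong index, its difference contains an independent uniform codeword. The difference then lies in $2\mathcal Q$ with probability at most $N^{\sum_t\alpha_t/2-S(e+1)/2-S\varepsilon'+o(1)}$. By (14), the union bound is $N^{-S\varepsilon'+o(1)}$.

*Wrong Integer Sums:* If all indices are correct, the difference is $\sum_jk_j\mathbf v_j$, summed over digital $j$ with $\varphi_j>0$. The integers $k_j$ are not all zero, and $|k_j|\le2BLN^{\varphi_j}$. Define $x$ by $N^{x/2}=\max_j|k_j|N^{(e-\varphi_j)/2}$.

We have $x\ge\min_t\alpha_t$. Otherwise, some digital $j$ with $\varphi_j>0$ would have $e-\varphi_j<\min_t\alpha_t$, and $F$ would be positive just above $e-\varphi_j$.

Condition on all signatures except one that attains the maximum. The difference lies in $2\mathcal Q$ with probability at most

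$$N^{-\frac12\sum_t(x+2\varepsilon'-\alpha_t)^++o(1)}\le N^{-\frac12\sum_t(x-\alpha_t)^+-\varepsilon'+o(1)}.$$

The number of integer vectors with level at most $x$ is at most $N^{\frac12\sum_{\mathcal D}\min\{2\varphi_j,(x-e+\varphi_j)^+\}+o(1)}$. Sum over the $O(L)$ dyadic ranges of $N^{x/2}$. Lemma 1 bounds the total by $N^{-\varepsilon'+o(1)}$.

Decoding therefore succeeds with high probability. For analog $j$, the error in $\hat u_j$ is $N^{\varphi_j/2}$ times a standard Gaussian. Together with (7), (15), and $\varphi_j\le1$, this gives $|\hat\theta_j-\theta_j|\le N^{-\beta_j/2+o(1)}$ for all $j$ with high probability. □

## Appendix B: Proof of Theorem 2

The proof studies the frequencies at which the received signal has a non-negligible characteristic function. Accurate estimation forces the phase at these frequencies to depend strongly on $\theta$ (Section D). Strong dependence forces the set of frequencies to have small volume (Section C). Small volume bounds the likelihood, and hence the success probability (Section E).

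Fix a small $\varepsilon\in(0,1)$, on which constants may depend. Put

$$\eta=N^{-\varepsilon},\quad E=N^{1+a+\varepsilon},\quad A=\sqrt EL^2,\quad \tau=N^{-S(2+a)},$$

$$M_j=N^{\varphi_j/2-5\varepsilon},\qquad \delta_j=N^{-\varphi_j/2+3\varepsilon}.$$

### A. Reduction to a Polynomial Model

Fix the memberships. With high probability, $\max_i\|\mathbf H_i\|^2=O(L)$. By (3) and Markov's inequality, the energy $\sum_{i,t}\|\mathbf H_i\mathbf x_i(t)\|^2$ is then at most $E$ with high probability.

Let $\mathcal S$ be the event that this energy is at most $E$ and that $(\hat\theta_j-\theta_j)^2\le N^{-\beta_j+\varepsilon}$ for all $j$. It suffices to prove $\mathbb P(\mathcal S)=o(1)$ uniformly, after conditioning on the channels and on all randomness of the protocol. The conditioned protocol is a special case of

$$Y_t=\sum_if_{it}(X_i,Y_{<t})+Z_t,\qquad t\in[S], \tag{16}$$

with deterministic real functions $f_{it}$ and independent standard Gaussians $Z_t$. From here on, $S$ may be any positive integer. We clip each $f_{it}$ to $[-\sqrt E,\sqrt E]$, which changes nothing on $\mathcal S$.

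Partition $[-1,1]^n$ into cubic cells of half-side $\omega=1/\lceil N^{b/2+2\varepsilon}\rceil$. In a cell with center $\theta_0$, write $\theta=\theta_0+\omega\vartheta$, where $\vartheta$ is uniform on $[-1,1]^n$. Rescale $\hat\theta$ in the same way and project it onto $[-1,1]^n$. This gives $\hat\vartheta(Y)$ with $|\hat\vartheta_j-\vartheta_j|\le\delta_j$ on $\mathcal S$.

Let $\mathbb P_0$ and $\mathbb E_0$ refer to the data law at $\theta_0$. Let $\ell=\lceil2/\varepsilon\rceil$, and let $m(\vartheta)\in[-1,1]^q$ list the monomials of degrees $1,\dots,\ell$.

*Lemma 2: For each cell and each user, there is an $\mathbb R^q$-valued function $h_i$ with $\|h_i\|\le\eta$ and $\mathbb E_0h_i(X_i)=0$ such that the following holds. Uniformly in $\vartheta$, the law of $X_i$ is within $O(N^{-3})$ in total variation of the law with density $1+\langle m(\vartheta),h_i\rangle$ relative to $\mathbb P_0$.*

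*Proof:* Let $\Lambda(\vartheta,X_i)$ be the likelihood ratio relative to $\mathbb P_0$. Call a dataset good if, for $1\le r\le\ell+1$, all order-$r$ derivatives of $\log\Lambda$ in $\vartheta$ are at most $\eta^{3r/2}$ in absolute value throughout the cell.

Fix any true $\theta$ in the cell. Use Assumption 1, Markov's inequality with high moments, and the Marcinkiewicz–Zygmund inequality for the score. With probability $1-O(N^{-3})$, every sample has derivative envelopes up to order $\ell+1$ at most $N^{\varepsilon/4}$, and the total score at $\theta$ is at most $\sqrt DN^{\varepsilon/4}$.

On this event, derivatives of order $r\ge2$ are at most $\omega^rDN^{\varepsilon/4}\le\eta^{3r/2}$. First derivatives are at most $\omega\sqrt DN^{\varepsilon/4}+O(\eta^3)\le\eta^{3/2}$. Thus the dataset is good.

For a good dataset, Taylor's theorem gives $\Lambda=1+\langle m(\vartheta),\tilde h_i\rangle+O(N^{-3})$, with $\|\tilde h_i\|=O(\eta^{3/2})$. Set $\tilde h_i=0$ on the other datasets. Then

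$$\mathbb E_0|\Lambda-1-\langle m(\vartheta),\tilde h_i\rangle|=O(N^{-3}).$$

Since $\mathbb E_0\Lambda=1$, we also have $\langle m(\vartheta),\mathbb E_0\tilde h_i\rangle=O(N^{-3})$. Take $h_i=\tilde h_i-\mathbb E_0\tilde h_i$. □

We use these polynomial laws from now on, which changes probabilities by $O(N^{-2})$. All bounds below are uniform over the cells. For $z\in[-2,2]^q$, let $p_z$ be the output density of (16) when $X_i$ has density $1+\langle z,h_i\rangle$.

### B. Fourier Description of a Transcript

Fix $y\in\mathbb R^S$, and let $f_i^y(x)=(f_{it}(x,y_{<t}))_{t\in[S]}$. Conditioning on the data shows that

$$p_z(y)=\mathbb E_z\,\phi\Big(y-\sum_if_i^y(X_i)\Big), \tag{17}$$

where $\phi$ is the standard Gaussian density. The same formula holds for each prefix of $y$. This identity is what lets us treat feedback one transcript at a time.

Let $X_i'$ be an independent copy of $X_i$ under $\mathbb P_0$, and let $U_i=f_i^y(X_i)-f_i^y(X_i')$. Let $\nu$ be the sum of the laws of the $U_i$, a measure of mass $N$. Define

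$$\psi(\xi)=\int(1-\cos\langle\xi,u\rangle)\,d\nu(u),\qquad \Phi(\xi)=\sum_i\mathbb E_0\big[h_i(X_i)\sin\langle\xi,U_i\rangle\big],$$

$$\mu=\sum_i\mathbb E_0f_i^y(X_i),\qquad G=\sum_i\mathbb E_0\big[U_ih_i(X_i)^{\mathsf T}\big],\qquad \mathcal B_s=\{\xi\in\mathbb R^S:\psi(\xi)+\|\xi\|^2\le s^2\}.$$

The mean of $\sum_if_i^y(X_i)$ under $z$ is $\mu+Gz$. We identify $\mathbb R^t$ with the first $t$ coordinates of $\mathbb R^S$. The first $t$ rows of $\mu$ and $G$ depend only on $y_{<t}$, as do the restrictions of $\psi$ and $\Phi$ to $\mathbb R^t$.

Fourier inversion in (17) gives

$$p_z(y_{\le t})=(2\pi)^{-t}\int_{\mathbb R^t}\exp\big(-\mathrm i\langle\xi,y\rangle-\|\xi\|^2/2\big)F_z(\xi)\,d\xi, \tag{18}$$

where $F_z(\xi)=\prod_i\mathbb E_0\big[(1+z^{\mathsf T}h_i)\exp(\mathrm i\langle\xi,f_i^y\rangle)\big]$ is a polynomial in $z$.

*Lemma 3: For $z\in\mathbb C^q$ with $\|z\|\le1/(5\eta)$,*

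$$|F_z(\xi)|\le\exp\big(-\psi(\xi)/4-\langle\operatorname{Im}z,\Phi(\xi)\rangle\big).$$

*Proof:* Write the $i$th factor as $c_i+z^{\mathsf T}\chi_i$. Let $\psi_i=1-|c_i|^2$ and $\Phi_i$ be the contributions of user $i$ to $\psi$ and $\Phi$. Since $h_i$ is centered and bounded by $\eta$,

$$\|\chi_i\|\le\eta\sqrt{\psi_i},\qquad \|\operatorname{Re}(\chi_i\bar c_i)\|=\big\|\mathbb E_0[h_i(\cos\langle\xi,U_i\rangle-1)]\big\|\le\eta\psi_i.$$

Also, $\operatorname{Im}(\chi_i\bar c_i)=\Phi_i$. Therefore

$$|c_i+z^{\mathsf T}\chi_i|^2\le1-\psi_i/2-2\langle\operatorname{Im}z,\Phi_i\rangle.$$

Use $1+x\le\exp x$, multiply over $i$, and take square roots. □

For real $z\in[-2,2]^q$, the part of (18) outside $\mathcal B_L$ is thus $O(\exp(-L^2/4))$.

Call $(\vartheta,y)$ *regular* if

$$\|y\|_\infty\le2\sqrt{NE},\quad \sum_i\mathbb E_0\|f_i^y\|^2\le EL^2,\quad \|y-\mu-Gm(\vartheta)\|\le A,\quad p_{m(\vartheta)}(y)\ge\tau. \tag{19}$$

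*Lemma 4: The probability that $\mathcal S$ occurs and $(\vartheta,Y)$ is not regular is $o(1)$. Every regular pair satisfies*

$$p_{m(\vartheta)}(y)\le2\operatorname{vol}(\mathcal B_L). \tag{20}$$

*Proof:* When the energy is at most $E$, the first condition in (19) fails only if $\|Z\|_\infty>\sqrt{NE}$. The cube that it defines has volume $o(1/\tau)$. It therefore suffices to bound by $\tau$ the density of $Y$, restricted to the energy event, wherever another condition fails.

This restricted density is (17) with the indicator of $\sum_i\|f_i^y(X_i)\|^2\le E$ inserted. In that expectation the $X_i$ are independent, with densities between $1/2$ and $2$ relative to $\mathbb P_0$.

If the second condition fails, the terms $\|f_i^y\|^2\in[0,SE]$ have total mean at least $EL^2/2$. The Chernoff bound gives density at most $\exp(-cL^2)$.

If the second condition holds, Bernstein's inequality places $\sum_if_i^y(X_i)$ within $A/2$ of its mean, except with probability $C\exp(-cL^2)$. Failure of the third condition then gives density at most $C\exp(-cL^2)+\exp(-A^2/8)$. Failure of the fourth condition gives density below $\tau$ directly.

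Finally, (18) and Lemma 3 give $p_{m(\vartheta)}(y)\le\operatorname{vol}(\mathcal B_L)+o(\tau)$, which implies (20). □

### C. Volume of the Set of Frequencies

*Lemma 5: If $y$ belongs to a regular pair, then for all $s\ge1$,*

$$\operatorname{vol}(\mathcal B_s)\le Cs^{2S}A^S\det(A^2I+GG^{\mathsf T})^{-1/2}.$$

*Proof:* Both the mass and the second moment of $\nu$ are at most $A^2$. Let $\sigma_j=\sigma_j(G)>A$, let $V$ be a subspace of dimension $j-1$, and put $r(u)=\operatorname{dist}(u,V)$. Some unit vector $v\perp V$ satisfies $\|G^{\mathsf T}v\|\ge\sigma_j$. Since $\|h_i\|\le1$, this gives $\sigma_j\le\int r\,d\nu$.

Let $\gamma=\sup_{\varrho>0}\sqrt{\nu(r\ge\varrho)}\min(1,\varrho)$. Integrating the tail of $r$,

$$\sigma_j\le\int_0^1\min(A^2,\gamma^2/\varrho^2)\,d\varrho+\int_1^\infty\min(\gamma^2,A^2/\varrho^2)\,d\varrho\le4\gamma A.$$

Hence there is $\varrho_j>0$ such that $n_j=\nu(r\ge\varrho_j)$ satisfies

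$$\sqrt{n_j}\min(1,\varrho_j)\ge\sigma_j/(5A). \tag{21}$$

Start from $\operatorname{vol}(\mathcal B_s)\le C\int\exp(-(\|\xi\|^2+\psi(\xi))/s^2)\,d\xi$, and split $\psi$ into $S$ equal parts. For each $j$ with $\sigma_j>A$, in increasing order, apply (21) with $V=\operatorname{span}(u_1,\dots,u_{j-1})$. Jensen's inequality gives

$$\exp\Big(-\frac{\psi(\xi)}{Ss^2}\Big)\le\frac1{n_j}\int_{r\ge\varrho_j}\exp\Big(-\frac{n_j(1-\cos\langle\xi,u\rangle)}{Ss^2}\Big)d\nu(u).$$

We can therefore choose $u_j$ with $r(u_j)\ge\varrho_j$ and replace one part of $\psi$ by $n_j(1-\cos\langle\xi,u_j\rangle)/S$, without decreasing the integral over $\xi$. Drop the unused parts of $\psi$.

In the Gram–Schmidt basis of the $u_j$, the $j$th cosine involves only $\xi_1,\dots,\xi_j$. The coefficient of $\xi_j$ in it is at least $\varrho_j$. Summing over periods shows that, for $\lambda,r>0$ and any shift $x_0$,

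$$\int_{\mathbb R}\exp\big(-x^2/s^2-\lambda(1-\cos(rx+x_0))\big)dx\le C\lambda^{-1/2}(s+1/r).$$

Integrate in the order $\xi_S,\dots,\xi_1$. By (21), a coordinate with $\sigma_j>A$ contributes at most $Cs^2A/\sigma_j$. Every other coordinate contributes at most $Cs$. Multiplying these bounds proves the lemma. □

For $j\in[n]$, define the widths

$$W_j(s)=\min_{\dim V<j}\ \max_{\xi\in\mathcal B_s}\operatorname{dist}(\Phi(\xi),V),\qquad W_j=W_j(L),$$

where $V$ ranges over subspaces of $\mathbb R^q$. Since $\sin^2x\le2(1-\cos x)$, the Cauchy–Schwarz inequality gives

$$W_n\le\dots\le W_1\le L\sqrt{2N}. \tag{22}$$

*Lemma 6: Let $r\in\{S,2S\}$, and suppose that $\operatorname{vol}(\mathcal B_s)\le V_0s^r$ for all $s\ge1$. Then*

$$\operatorname{vol}(\mathcal B_L)\le N^{o(1)}V_0\prod_{r<j\le n}\max(1,W_j)^{-1}.$$

*Proof:* The function $\sqrt{2\psi(\xi)}$ is the $L^2(\nu)$ norm of $\exp(\mathrm i\langle\xi,u\rangle)-1$, so it is subadditive. A sum of $k$ elements of $\mathcal B_s$ therefore lies in $\mathcal B_{ks}$.

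For angles $x_1,\dots,x_k$ reduced to $[-\pi,\pi]$, the bound $|\sin x-x|\le x^2/2$ yields

$$\Big|\sin\sum_ix_i-\sum_i\sin x_i\Big|\le k\sum_ix_i^2\le5k\sum_i(1-\cos x_i).$$

Thus the odd function $\Phi$ is nearly additive: for $\xi_1,\dots,\xi_k\in\mathcal B_s$,

$$\Big\|\Phi\Big(\sum_i\xi_i\Big)-\sum_i\Phi(\xi_i)\Big\|\le5k^2s^2. \tag{23}$$

In particular, $W_j(kL)\ge kW_j-5k^2L^2$ for every positive integer $k$.

Now let $k=\lceil L\rceil$ and $g=3nk$. We claim that

$$W_j(s)>5g^2s^2\quad\Longrightarrow\quad\operatorname{vol}(\mathcal B_{gs})\ge k^j\operatorname{vol}(\mathcal B_s). \tag{24}$$

Choose $\xi_1,\dots,\xi_j\in\mathcal B_s$ successively, so that $\Phi(\xi_i)$ has the largest possible distance $d_i$ from the span of the earlier images. Then $d_i\ge W_j(s)$. Consider the translates

$$\mathcal B_s+3\sum_{i\le j}k_i\xi_i,\qquad k_i\in\{0,\dots,k-1\}.$$

They all lie in $\mathcal B_{gs}$. If two of them met, (23) would give $\zeta,\zeta'\in\mathcal B_s$ and integers $l_i$, not all zero, with

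$$\Big\|\Phi(\zeta)-\Phi(\zeta')+3\sum_il_i\Phi(\xi_i)\Big\|\le5g^2s^2.$$

Take the largest $i$ with $l_i\ne0$, and project onto the $i$th Gram–Schmidt direction of the images. The left side is at least $3d_i-2d_i\ge W_j(s)$, a contradiction. The translates are disjoint, which proves (24).

Put $s_i=g^iL$ and $r_i=\#\{j\in[n]:W_j>10g^{i+2}L^2\}$. Let $I$ be the number of $i\ge0$ with $r_i>r$. By (22), $I=O(L/\log L)$. For $i<I$, we have $W_{r_i}(s_i)>5g^2s_i^2$. Applying (24) at each of these scales,

$$\operatorname{vol}(\mathcal B_L)\le V_0(g^IL)^r\prod_{i<I}k^{-r_i}\le(3n)^{nI}L^rV_0\,g^{-\sum_{i<I}(r_i-r)}.$$

The factor $(3n)^{nI}L^r$ is $N^{o(1)}$. The sum in the exponent equals $\sum_{j>r}I_j$, where $I_j=\#\{i\ge0:W_j>10g^{i+2}L^2\}$. Finally, $g^{I_j}\ge\max\{1,W_j/(10g^2L^2)\}$, which completes the proof. □

### D. Accurate Estimation Forces Large Widths

We use the uniform monotonicity theorem [18, Chs. 3 and 7]. Given a semialgebraic family of functions of one real variable, the domain of each member splits into points and open intervals on which the function is $C^1$ and monotone. The number of pieces is bounded uniformly over the family.

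*Lemma 7: Let $x$ be uniform on $[-1,1]^r$. A possibly randomized observer takes $J$ measurements $V_i=Q_i(x)+\epsilon_i$, where the $\epsilon_i$ are independent and uniform on $[-1,1]$. Each $Q_i$ is chosen using the earlier measurements, and is a polynomial of degree at most $\ell$ with gradient norm at most $N^3$ on the cube. Let $Q'(x)$ be the resulting $J\times r$ Jacobian. For every estimate $\hat x$, every $M\ge1$, and every $\delta\le1$,*

$$\mathbb P\big(\|\hat x-x\|_\infty\le\delta,\ \sigma_r(Q'(x))\le M\big)\le CL^JM\delta,$$

*where $C$ depends only on $r,J,\ell$.*

*Proof:* Condition on the observer's randomness. For a transcript $v$, define

$$\Gamma_i=I+\sum_{l\le i}\nabla Q_l\nabla Q_l^{\mathsf T},\qquad \gamma_i^2=\frac{\det\Gamma_i}{\det\Gamma_{i-1}}=1+\nabla Q_i^{\mathsf T}\Gamma_{i-1}^{-1}\nabla Q_i.$$

Since $1\le\gamma_i\le2N^3$, there are $O(L^J)$ dyadic profiles $\bar\gamma_i\le\gamma_i\le2\bar\gamma_i$ with $\bar\gamma_i\ge1$. Fix one. The pair $(x,V)$ has constant density on the set where $|v_i-Q_i(x)|\le1$ for all $i$. We bound first the volume of the possible transcripts, and then the volume of the successful $x$ for each transcript.

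*Transcripts:* Given $v_{<i}$, let $\mathcal A$ be the compact set of $x$ in the cube with $\gamma_i(x)\le2\bar\gamma_i$ and $|v_l-Q_l(x)|\le1$ for all $l<i$. For $u\in Q_i(\mathcal A)$, let $x(u)$ be the lexicographically least point of $\mathcal A\cap Q_i^{-1}(u)$.

These maps form one semialgebraic family, whose parameters are the polynomial coefficients, $v_{<i}$, and $\bar\gamma_i$. Apart from $O(1)$ points, $Q_i(\mathcal A)$ thus consists of $O(1)$ intervals on which every coordinate of $x(u)$ and every $Q_l(x(u))$ is $C^1$ and monotone. On these intervals, the Cauchy–Schwarz inequality with respect to $\Gamma_{i-1}$ gives

$$1=\langle\nabla Q_i,x'(u)\rangle\le2\bar\gamma_i\Big(\sum_{k\le r}|x_k'(u)|+\sum_{l<i}|(Q_l\circ x)'(u)|\Big).$$

Each function differentiated on the right takes values in an interval of length $2$. Integration shows that $Q_i(\mathcal A)$ has total length at most $C\bar\gamma_i$. So does its unit neighborhood, which contains $v_i$. By Fubini's theorem, the transcripts compatible with the profile have volume at most $C\prod_i\bar\gamma_i$.

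*Successful Points:* Fix $v$. Let $\mathcal A_v$ be the set of $x$ that are compatible with $v$, have the given profile, and satisfy the event in the lemma. On this set,

$$\prod_i\bar\gamma_i\le\sqrt{\det\Gamma_J}\le2M\prod_{k<r}\big(1+\sigma_k(Q')\big)\le CM\sum|\text{minor}|.$$

The last sum runs over the minors of $Q'$ of order $k<r$, including the empty minor $1$.

To integrate a minor of order $k$ over $\mathcal A_v$, first fix the $r-k$ coordinates that do not index its columns. They range over a set of volume at most $(2\delta)^{r-k}$. In the other coordinates, the $k$ polynomials map $\mathcal A_v$ into a cube of side $2$. By Bézout's theorem, each value has at most $\ell^k$ nondegenerate preimages. The area formula bounds the inner integral by $(2\ell)^k$.

Thus $\operatorname{vol}(\mathcal A_v)\le CM\delta/\prod_i\bar\gamma_i$. Multiply the two volume bounds and sum over the profiles. □

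*Lemma 8: For each $j$ with $M_j\ge1$, the probability that $\mathcal S$ occurs, $(\vartheta,Y)$ is regular, and $W_j<M_j$ is $o(1)$.*

*Proof:* We build an observer that sees only polynomial measurements of $\vartheta$ and imitates the protocol.

*Measurements:* Given $y_{<t}$, choose from the compact set $\Phi(\mathcal B_L\cap\mathbb R^t)$ a basis of its span with maximal absolute determinant. The choice can be made measurably. Pad the basis with zeros to obtain $a_{t1},\dots,a_{tq}$. By Cramer's rule, every element of the set is a combination of these vectors with coefficients in $[-1,1]$.

Before time $t$, take the measurements

$$V_{tl}=\eta^{-1}\langle a_{tl},m(\vartheta)\rangle+\epsilon_{tl},\qquad l\in[q],$$

with independent noise uniform on $[-1,1]$. Define

$$\mathcal Z_t=\big\{z\in[-2,2]^q:\ |V_{t'l}-\eta^{-1}\langle a_{t'l},z\rangle|\le1\ \text{ for all }t'\le t,\ l\in[q]\big\}.$$

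Almost surely, these are nested convex bodies that contain $m(\vartheta)$ in their interiors. Let $\bar p_t$ be the average of $p_z$ over $z\in\mathcal Z_t$.

In the *real* experiment, $Y$ follows (16), and the measurements are merely recorded. In the *simulated* experiment, the observer draws $Y_t$ from the density $\bar p_t(y_{\le t})/\bar p_t(y_{<t})$. This requires no access to $\vartheta$ beyond the measurements.

*Comparison:* We claim that for regular $(\vartheta,y)$, almost all compatible measurements, and every $t$,

$$\sup_{z\in\mathcal Z_t}p_z(y_{\le t})\le C\,\bar p_t(y_{\le t}). \tag{25}$$

Let $\tilde p_z$ be the integral (18) restricted to $\mathcal B_L\cap\mathbb R^t$, and fix $z_0\in\mathcal Z_t$. For $z\in\mathcal Z_t$, we have $|\langle z-z_0,\Phi(\xi)\rangle|\le2q\eta$ on this domain. By Lemma 3, the polynomial $\lambda\mapsto\tilde p_{z_0+\lambda(z-z_0)}$ is bounded by $C$ on a complex disc $|\lambda|\le c/\eta$.

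By Cauchy's estimates, the Taylor polynomial $\Pi$ of $\tilde p_z$ at $z_0$, of degree $\ell'$, has error $O((\eta/c)^{\ell'+1})$ on $\mathcal Z_t$. For a sufficiently large constant $\ell'$, it follows that $|p_z(y_{\le t})-\Pi(z)|\le\tau/N$ on $\mathcal Z_t$.

On any convex body in $\mathbb R^q$, the maximum of $|\Pi|$ is at most $C(q,\ell')$ times its average. This follows from John's ellipsoid theorem and the equivalence of norms on polynomials of bounded degree. Hence the left side of (25) is at most $C\bar p_t(y_{\le t})+C\tau/N$.

The left side is also at least $p_{m(\vartheta)}(y_{\le t})\ge p_{m(\vartheta)}(y)\ge\tau$, because the Gaussian density is bounded by $1$. The error term can be absorbed, which proves (25).

Since $\mathcal Z_t\subseteq\mathcal Z_{t-1}$, (25) gives $\bar p_t(y_{<t})\le C\bar p_{t-1}(y_{<t})$ for $t\ge2$. Telescoping, and using (25) once more at $t=S$,

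$$\prod_{t\in[S]}\frac{\bar p_t(y_{\le t})}{\bar p_t(y_{<t})}\ge C^{-S}p_{m(\vartheta)}(y).$$

The prior and the measurement kernels are the same in both experiments. On regular pairs, the real joint density is therefore at most a constant times the simulated one.

*Conclusion:* Suppose that $W_j<M_j$. Then all $a_{tl}$ lie within $M_j$ of one subspace of dimension less than $j$. The Jacobian of the measurements with respect to $\vartheta_1,\dots,\vartheta_j$ thus has $\sigma_j\le CM_j/\eta$. On $\mathcal S$, each of these $j$ coordinates is estimated within $\delta_j\le1$.

Condition on the other coordinates and apply Lemma 7 to the simulated experiment. The probability in question is at most $CL^{Sq}M_j\delta_j/\eta=CL^{Sq}N^{-\varepsilon}$. □

### E. Completion of the Proof

Call a regular pair *nondegenerate* if $\max(1,W_j)\ge M_j$ for every $j$. By Lemmas 4 and 8, it suffices to bound the probability $P^*$ that $\mathcal S$ occurs with a nondegenerate pair.

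*Condition (8):* If $\varphi_1>1$ and $\varepsilon$ is small, then $M_1>L\sqrt{2N}$ for large $N$. By (22), no pair is nondegenerate, so $P^*=0$.

*Condition (9):* Work in one cell. Let $R$ be the lower-triangular Cholesky factor of $A^2I+GG^{\mathsf T}$. By (20) and Lemmas 5 and 6, nondegenerate pairs satisfy

$$p_{m(\vartheta)}(y)\le N^{o(1)}\frac{A^S}{\det R}\prod_{2S<j\le n}M_j^{-1}.$$

The matrix $R^{-1}[\,AI\ \ G\,]$ has orthonormal rows. By (19), the output $y$ therefore lies in

$$\mathcal Y=\big\{y:\|R^{-1}(y-\mu)\|_\infty\le\sqrt{q+1}\big\}.$$

Both $R$ and $\mu$ vary with $y$, but their first $t$ rows depend only on $y_{<t}$. Given $y_{<t}$, membership in $\mathcal Y$ confines $y_t$ to an interval of length $2\sqrt{q+1}\,R_{tt}$. Integrating in the order $y_S,\dots,y_1$ gives

$$\int_{\mathcal Y}\frac{dy}{\det R}\le\big(2\sqrt{q+1}\big)^S.$$

For each $y$, the successful values of $\vartheta$ have prior probability at most $\prod_j\delta_j$. Averaging over the cells,

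$$P^*\le N^{o(1)}A^S\prod_j\delta_j\prod_{2S<j\le n}M_j^{-1}\le N^{\frac12\left(S(1+a)-\sum_j\varphi_j-\sum_{j>2S}\varphi_j\right)+(8n+S)\varepsilon+o(1)}.$$

If (9) fails, this tends to zero for small $\varepsilon$.

*Condition (10):* Apply Lemma 6 with $r=S$ and the trivial bound $\operatorname{vol}(\mathcal B_s)\le(2s)^S$. By (20), in every cell the output density at a nondegenerate pair is at most $N^{o(1)}\prod_{S<j\le n}M_j^{-1}$.

Now integrate over the whole parameter cube. The output lies in a cube of volume $(4\sqrt{NE})^S$ that does not depend on the cell. For each $y$, the successful values of $\theta$ have prior probability at most $\prod_jN^{(-\beta_j+\varepsilon)/2}$. Hence

$$P^*\le N^{\frac12\left(S(2+a)-\sum_j\beta_j-\sum_{j>S}\varphi_j\right)+(6n+S)\varepsilon+o(1)}.$$

If (10) fails, this tends to zero for small $\varepsilon$. This proves Theorem 2. □
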